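\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[bookmarks=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\DS}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\OPDisc}{\textsf{OPDisc}}
\newcommand{\OPScale}{\textsf{OPScale}}
\newcommand{\OPZoom}{\textsf{OPZoom}}

\title{Optimal Private Non-Convex Optimization with One Oracle Call}
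\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Objective perturbation adds a random function to the loss, calls a solver once, and publishes the answer. Neel, Roth, Vietri and Wu applied it to non-convex $G$-Lipschitz losses on a $\tau$-separated subset of a radius-$D$ ball in $\R^d$, with error that grows like $1/\tau$. We show that a different normalization of the perturbation removes the dependence on $\tau$. One call then gives pure $\eps$-differential privacy and error $O(GDd/(\eps n))$, even if the solver is only approximate. This is optimal up to a constant among all private algorithms. For losses that are merely bounded, one call matches the error bound of the exponential mechanism. For discrete halfspaces, that call is an ordinary weighted classification problem.

We also determine how many calls the original normalization needs. For smooth non-convex losses, one call suffices on any compact domain. For Lipschitz losses in fixed dimension, $\Theta(\log\log n)$ calls are necessary and sufficient for error $\mathrm{polylog}(n)/n$. Finally, we show that the $\sqrt d$ dependence stated by Neel et al.\ cannot hold, and we locate the gap in their privacy proof.
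\end{abstract}

\section{Introduction}
Suppose that each of $n$ people contributes a loss function on a set $\cW\subset\R^d$ of radius $D$. We want to publish an approximate minimizer of the average loss under differential privacy, and the losses need not be convex. The exponential mechanism \cite{MT07} has error $O(\log|\cW|/(\eps n))$ for bounded losses. For $G$-Lipschitz losses it has error $GDd/(\eps n)$ up to a logarithmic factor. Running it means sampling from a Gibbs distribution on $\cW$, whereas the tools available for non-convex problems, such as integer program solvers, optimize. Each call to such a solver can be expensive, so the number of calls matters as well as the error.

Neel, Roth, Vietri and Wu \cite{NRVW20} proposed an algorithm, \OPDisc, that makes a single call. It lifts $\cW$ to a sphere by a normalization map $\pi$ and adds a Gaussian linear function of $\pi(w)$ to the loss. Their main result (Theorems 1 and 5 there) states that on a $\tau$-separated set this is $(\eps,\delta)$-private, with error
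\begin{equation}\label{eq:claimed}
O\Big(\frac{GD^2\sqrt{d\log(1/\delta)}}{\tau\eps n}\Big)
\end{equation}
at constant confidence. As we show in Section~\ref{sub:compare}, no private algorithm achieves \eqref{eq:claimed} in general. Their argument can be repaired, and then gives $O(GD^2d/(\tau\eps n))$. This is a factor $D/\tau$ from optimal. If $\cW$ discretizes a continuous domain, even the best choice of $\tau$ only yields the rate $1/\sqrt n$.

Our main result is that one call is enough for the optimal rate. We normalize $w$ at every length scale, using random Fourier features, and perturb the fine scales less than the coarse ones. The error does not depend on $\tau$ and has no logarithmic factors. Privacy is pure, and it holds for a solver that chooses adversarially among approximate minimizers. We then return to the normalization $\pi$. It handles smooth losses in one call, with no discretization. For Lipschitz losses it reaches the rate $1/n$ in $O(\log\log n)$ calls, and we prove that this many calls are needed. The table lists the bounds at constant confidence.

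\begin{center}\small
\begin{tabular}{llllll}
\toprule
 & Losses & Normalization & Calls & Privacy & Error, up to constants\\
\midrule
\OPDisc, repaired & Lipschitz & $\pi$ & 1 & $\eps$ & $(D/\tau)\cdot GDd/(\eps n)$\\
Theorems \ref{thm:priv}, \ref{thm:util} & Lipschitz & Fourier & 1 & $\eps$ & $GD\min\{d,\log|\cW|\}/(\eps n)$\\
Theorem \ref{thm:bounded} & $B$-sensitive & Fourier & 1 & $\eps$ & $B\log|\cW|/(\eps n)$\\
Theorem \ref{thm:smooth} & $(G,H)$-smooth & $\pi$ & 1 & $\eps$ & $(GD+HD^2)d/(\eps n)$\\
Theorem \ref{thm:zoom} & Lipschitz & $\pi$ & $O(\log\log n)$ & $(\eps,\delta)$ & $GD\big((d+\log\frac1\delta)/\eps\big)^{3/2}/n$\\
\bottomrule
\end{tabular}
\end{center}

The second and third bounds are optimal in the worst case, as is the fourth when $H=\Theta(G/D)$. The last is not optimal in $d$ or $\eps$. The Fourier normalization changes the problem that the solver is given, and a particular solver may find the new problem harder. Theorem~\ref{thm:calls} shows that no constant number of $\pi$-perturbed solves can replace it. Section~\ref{sub:compare} gives two settings in which it needs only an \emph{unperturbed} solver, including the halfspace application of \cite{NRVW20}.

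\subsection{Related work}
Objective perturbation is due to Chaudhuri, Monteleoni and Sarwate \cite{CMS11}, whose noise distribution we use. Its theory for convex losses was developed in \cite{KST12,RKW23}. Our passage from finite to compact domains follows the successive approximation idea of \cite{KST12}. Recent variants use random quadratic terms \cite{CC26} or run gradient descent on the perturbed objective \cite{WA26}.

The closest work is \cite{NRVW20}. From it we take the idea of using unit-norm features and shifting the noise toward the features of the output. It builds on the RSPM algorithm of Neel, Roth and Wu \cite{NRW19}, which perturbs the loss with weighted synthetic examples. Block et al.\ \cite{BBD24} give oracle-efficient private learners that use public data. In online learning, Dud\'ik et al.\ \cite{DHL17} perturb by linear functions of general features. The hypothesis of our Lemma~\ref{lem:shift} is essentially the approximability condition of Wang et al.\ \cite{WHMA22}. Our contribution in Section~\ref{sec:discrete} is a small set of features that meets this condition at optimal cost for all Lipschitz losses.

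The features are those of Rahimi and Recht \cite{RR07}, combined across scales in the manner of Assouad's embedding \cite{Ass83}. Their role for bounded losses resembles that of hashing in reductions from counting to optimization \cite{EGSS13}. Iterative localization, used in Section~\ref{sec:calls}, is familiar from private convex optimization \cite{BST14,FKT20}. A lower bound of order $d/(\eps n)$ for non-convex losses was derived by Ganesh, Thakurta and Upadhyay \cite{GTU22} from lower bounds for selection \cite{SU17}. We include a short proof of the version we need.

\section{Preliminaries}
All norms are Euclidean. The parameter space $\cW\subset\R^d$ is compact, has at least two points, and lies in the ball of radius $D$ about the origin. It is \emph{$\tau$-separated} if distinct points are at distance at least $\tau$. Such a set is finite, and we always take $\tau\le D$. A dataset is a list $\DS=(l_1,\dots,l_n)$ of real functions on $\cW$, and $L(\DS,w)=\sum_i l_i(w)$. Two datasets are \emph{neighbors} if they differ in one entry. Throughout, $0<\eps\le1$ and $\beta,\delta\le1/2$, and arithmetic is over the reals.

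\begin{definition}[\cite{DMNS06}]
An algorithm $\mathcal M$ is $(\eps,\delta)$-differentially private if $\Pr[\mathcal M(\DS)\in S]\le e^\eps\Pr[\mathcal M(\DS')\in S]+\delta$ for all neighbors $\DS,\DS'$ and all events $S$. If $\delta=0$ it is $\eps$-differentially private.
\end{definition}

\begin{definition}
An algorithm is an $(\alpha,\beta)$-minimizer if, on every dataset, its output $\hat w\in\cW$ satisfies $L(\DS,\hat w)\le\min_w L(\DS,w)+n\alpha$ with probability at least $1-\beta$.
\end{definition}

\begin{definition}
Let $\phi:\cW\to\R^m$. A $\gamma$-approximate $\phi$-oracle maps $(\DS,\eta)$ to a point $\cO_\phi(\DS,\eta)\in\cW$ at which $L(\DS,w)-\ip{\eta}{\phi(w)}$ is within $\gamma$ of its minimum. Its choice among such points may depend on the data in any way. It is \emph{exact} if $\gamma=0$.
\end{definition}

The oracle used by \OPDisc{} is the exact $\pi$-oracle, where
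\[
\pi(w)=\tfrac1D\Big(w,\sqrt{D^2-\|w\|^2}\Big)\in\R^{d+1}.
\]
This is a unit vector, and $\|\pi(w)-\pi(v)\|\ge\|w-v\|/D$.

Let $\Lap_m(b)$ be the distribution on $\R^m$ with density proportional to $e^{-\|\eta\|/b}$. Translation by $s$ changes this density by a factor of at most $e^{\|s\|/b}$. The variable $\|\eta\|/b$ is Gamma distributed with shape $m$, so $\E e^{\|\eta\|/(2b)}=2^m$. If $\eta_j\sim\Lap_m(b_j)$, then Jensen's inequality gives $\E\exp\big(\sum_j\|\eta_j\|/(2\sum_jb_j)\big)\le2^m$. So with probability at least $1-\beta$,
\begin{equation}\label{eq:tail}
\sum_j\|\eta_j\|\le2\big(m+\ln(1/\beta)\big)\sum_jb_j .
\end{equation}

\section{Multiscale objective perturbation over a discrete space}\label{sec:discrete}
In this section $\cW$ is $\tau$-separated. Until Section~\ref{sub:bounded}, every loss is $G$-Lipschitz on $\cW$.

\textbf{Normalizing at every scale.} Changing one record can help a competitor $v$ against the current minimizer $w$ by $2G\|w-v\|$. Moving the noise by $c\,\pi(w)$ penalizes $v$ by $\frac c2\|\pi(w)-\pi(v)\|^2$. This quadratic penalty must beat a linear gain at distance $\tau$, which is the source of the factor $D/\tau$. We instead use one normalization for each scale $r$, responsible only for pairs at distance about $r$. It needs a shift of size $O(Gr)$, and these sizes sum geometrically.

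For a matrix $A$ with rows $a_1,\dots,a_m\in\R^d$, define the unit vector
\[
\psi_A(w)=\frac1{\sqrt m}\big(\cos\ip{a_i}{w},\ \sin\ip{a_i}{w}\big)_{i\le m}\in\R^{2m}.
\]
Then
\begin{equation}\label{eq:gain}
\ip{\psi_A(w)}{\psi_A(w)-\psi_A(v)}=1-\frac1m\sum_{i=1}^m\cos\ip{a_i}{w-v}\ \ge0 .
\end{equation}
Say that $A$ \emph{resolves} $x\in\R^d$ if $\frac1m\sum_i\cos\ip{a_i}{x}\le\frac12$. Let $J=\lceil\log_2(2D/\tau)\rceil$ and $r_j=2^{1-j}D$. For each pair of distinct $w,v\in\cW$, fix an index $j=j(w,v)\in\{1,\dots,J\}$ with $r_j\le\|w-v\|\le2r_j$. Call $A$ \emph{good} if it resolves $(w-v)/r_{j(w,v)}$ for every such pair. This property does not involve the data.

\begin{lemma}\label{lem:matrix}
Let the rows of $A$ be independent draws from $\mathcal N(0,4I_d)$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] $A$ resolves every vector of a given finite set $X\subset\{x:\|x\|\ge1\}$, if $m\ge32\ln(|X|/\delta)$.
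\item[(b)] $A$ resolves every $x$ with $1\le\|x\|\le2$, if $m\ge4096d+128\ln(1/\delta)$.
\end{enumerate}
\end{lemma}

The proof is in the Appendix. It follows that a good matrix exists with $m=O(\min\{d,\log|\cW|\})$. By (b), a single matrix with $O(d)$ rows is good for every $\cW$ and every $\tau$.

\begin{algorithm}[H]
\caption{Multiscale Objective Perturbation \OPScale}\label{alg:scale}
\KwIn{dataset $\DS$, privacy parameter $\eps$, matrix $A\in\R^{m\times d}$}
$\phi(w)\leftarrow\big(\psi_A(w/r_1),\dots,\psi_A(w/r_J)\big)$\;
For $j=1,\dots,J$, independently draw $\eta_j\sim\Lap_{2m}(b_j)$, where $b_j=64\,(3/4)^j\,GD/\eps$\;
\KwOut{$\hat w=\cO_\phi\big(\DS,(\eta_1,\dots,\eta_J)\big)$}
\end{algorithm}

\paragraph{Privacy analysis.}
\begin{theorem}\label{thm:priv}
If $A$ is good, then Algorithm~\ref{alg:scale} is $\eps$-differentially private with every $G\tau$-approximate $\phi$-oracle.
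\end{theorem}

The proof uses the following lemma, which we will apply twice more.

\begin{lemma}\label{lem:shift}
Let $\cW$ be finite, let $\phi$ be injective, and let $\eta$ have density $\mu$. Fix datasets $\DS,\DS'$ and put $h=L(\DS',\cdot)-L(\DS,\cdot)$. Let $w\in\cW$. Suppose that a vector $s$ satisfies $\mu(\eta)\le e^\eps\mu(\eta+s)$ for all $\eta$, and that
\begin{equation}\label{eq:cond}
h(v)-h(w)+\ip{s}{\phi(w)-\phi(v)}\ge2\gamma\qquad\text{for all }v\ne w .
\end{equation}
Then every $\gamma$-approximate $\phi$-oracle has $\Pr[\cO_\phi(\DS,\eta)=w]\le e^\eps\Pr[\cO_\phi(\DS',\eta)=w]$.
\end{lemma}
\begin{proof}
Write $F_\eta(v)=L(\DS,v)-\ip{\eta}{\phi(v)}$, and define $F'_\eta$ in the same way from $\DS'$. Let
\[
S=\{\eta:F_\eta(v)-F_\eta(w)\ge-\gamma\ \ \forall v\ne w\},\qquad
S'=\{\eta:F'_\eta(v)-F'_\eta(w)\ge\gamma\ \ \forall v\ne w\}.
\]
On $\DS$, the oracle can return $w$ only if $\eta\in S$. Outside finitely many hyperplanes, the inequalities defining $S'$ are strict whenever they hold. So on $\DS'$ the oracle must return $w$ for almost every $\eta\in S'$.

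The quantity $F'_{\eta+s}(v)-F'_{\eta+s}(w)$ equals $F_\eta(v)-F_\eta(w)$ plus the left side of \eqref{eq:cond}. Hence $S+s\subset S'$, and $\Pr[\eta\in S]\le e^\eps\Pr[\eta\in S+s]\le e^\eps\Pr[\eta\in S']$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:priv}]
Since $A$ is good, $\phi$ is injective. Fix neighbors and a point $w$. Let the $j$th block of $s$ be $c_j\psi_A(w/r_j)$, where $c_j=16Gr_j$. Translation by $s$ changes the logarithm of the noise density by at most
\[
\sum_{j=1}^J\frac{c_j}{b_j}=\frac\eps2\sum_{j=1}^J(2/3)^j\le\eps .
\]
Now let $v\ne w$ and $j=j(w,v)$. The function $h$ is $2G$-Lipschitz, so $h(v)-h(w)\ge-4Gr_j$. By \eqref{eq:gain}, every block contributes a nonnegative amount to $\ip{s}{\phi(w)-\phi(v)}$, and block $j$ contributes at least $c_j/2=8Gr_j$. The left side of \eqref{eq:cond} is therefore at least $4Gr_j\ge2G\|w-v\|\ge2G\tau$. Apply Lemma~\ref{lem:shift} and sum over the points $w$ of an event.
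\end{proof}

\begin{theorem}[Utility]\label{thm:util}
For every $A$ and every $G\tau$-approximate $\phi$-oracle, Algorithm~\ref{alg:scale} is an $(\alpha,\beta)$-minimizer with
\[
\alpha=\frac{G\tau}n+\frac{768\,GD\,(2m+\ln(1/\beta))}{\eps n}.
\]
In particular, there is a fixed matrix for which it is $\eps$-differentially private and
\[
\alpha=O\Big(\frac{GD\,\big(\min\{d,\log|\cW|\}+\log(1/\beta)\big)}{\eps n}\Big).
\]
\end{theorem}
\begin{proof}
Let $w^*$ minimize $L(\DS,\cdot)$. Each block of $\phi$ is a unit vector, so
\[
L(\DS,\hat w)-L(\DS,w^*)\le G\tau+\ip{\eta}{\phi(\hat w)-\phi(w^*)}\le G\tau+2\sum_j\|\eta_j\| .
\]
Apply \eqref{eq:tail} in dimension $2m$, with $\sum_jb_j\le192\,GD/\eps$. The last claim follows from Lemma~\ref{lem:matrix} with $\delta=1/2$ and Theorem~\ref{thm:priv}.
\end{proof}

The separation $\tau$ now affects only the number of features and the tolerance allowed to the oracle. On a continuous domain we can run the algorithm over a maximal $(D/n)$-separated subset. This adds $GD/n$ to the error, which remains $O(GDd/(\eps n))$, and it uses $O(d\log n)$ features.

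\paragraph{Obtaining the features.} If $A$ is drawn at run time, then by Lemma~\ref{lem:matrix} the algorithm is $(\eps,\delta)$-differentially private once $m$ is increased by $O(\log(1/\delta))$.

There is also a deterministic choice of features that keeps pure privacy with blocks of dimension $O(d)$, though these features are discontinuous. Let $z_j(w)=\lfloor\sqrt d\,w/r_j\rfloor\in\Z^d$. Since $\|z_1(w)\|_1\le2d$, the vector $z_1(w)$ can be written in signed unary as a string of $4d$ bits. For $j\ge2$, take the $j$th string to be $z_j(w)-2z_{j-1}(w)\in\{0,1\}^d$, padded to the same length. Encode each string by an explicit binary code of constant rate and constant relative distance $\kappa$ \cite{Jus72}. Let the $j$th block of $\phi(w)$ be the $j$th codeword, written as a sign vector and scaled to unit norm.

If $\|w-v\|\ge r_j$ then $z_j(w)\ne z_j(v)$, so the strings differ in some block $i\le j$. In that block the inner product on the left of \eqref{eq:gain} is replaced by one that is at least $2\kappa$, and $c_i\ge c_j$. Both proofs above go through after every $c_j$ and $b_j$ is multiplied by $1/(4\kappa)$.

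\subsection{Bounded losses}\label{sub:bounded}
Call $L$ \emph{$B$-sensitive} if $|L(\DS,w)-L(\DS',w)|\le B$ for all neighbors and all $w$. Here $L$ need not be a sum. In this case the finest scale alone does the work.

\begin{theorem}\label{thm:bounded}
Let $L$ be $B$-sensitive, and suppose that $A$ resolves $(w-v)/\tau$ for all distinct $w,v\in\cW$. Such a matrix exists with $m=O(\log|\cW|)$. Let $\phi(w)=\psi_A(w/\tau)$ and $\eta\sim\Lap_{2m}(8B/\eps)$. With every $B$-approximate $\phi$-oracle, releasing $\cO_\phi(\DS,\eta)$ is $\eps$-differentially private, and it is an $(\alpha,\beta)$-minimizer with
\[
\alpha=\frac Bn+\frac{32B\,(2m+\ln(1/\beta))}{\eps n}.
\]
\end{theorem}
\begin{proof}
Existence is Lemma~\ref{lem:matrix}(a) with $|X|\le|\cW|^2$. In Lemma~\ref{lem:shift} take $s=8B\phi(w)$. The density condition holds, and the left side of \eqref{eq:cond} is at least $-2B+4B=2B$. The excess loss is at most $B+2\|\eta\|$, and \eqref{eq:tail} applies.
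\end{proof}

The exponential mechanism can itself be viewed as a perturbed minimizer, with an independent Gumbel variable at each point of $\cW$. Theorem~\ref{thm:bounded} obtains its error bound from $O(\log|\cW|)$ random coefficients in place of $|\cW|$.

\subsection{Comparing \OPScale{} and \OPDisc}\label{sub:compare}
\paragraph{Optimality.} The following bound is proved in the Appendix; compare \cite{SU17,GTU22}.

\begin{proposition}\label{prop:minimax}
Let $d\ge40$, $n\ge d/\eps$ and $\delta\le\eps/100$. There is a $D$-separated set $\cW$ with $\log|\cW|=\Theta(d)$ on which every $(\eps,\delta)$-differentially private $(\alpha,0.1)$-minimizer for losses with values in $\{0,GD\}$ has $\alpha\ge GDd/(600\,\eps n)$.
\end{proposition}

These losses are $G$-Lipschitz and their sum is $GD$-sensitive. So Theorems~\ref{thm:util} and~\ref{thm:bounded} are optimal in the worst case, even against inefficient algorithms with $\delta>0$.

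The proposition also rules out \eqref{eq:claimed}. Take $G=D=\tau=\eps=1$, $n=d$ and $\delta=n^{-2}$. Then \eqref{eq:claimed} tends to zero as $d$ grows, while the error must be at least $1/600$. The utility bound of \cite{NRVW20} follows from a Gaussian tail bound, so it is the privacy claim that fails. Their Lemma 3 discards, for each fixed $w$, a set of noise vectors of probability $\delta$, namely those with a large component along $\pi(w)$. The proof of their Theorem 1 then treats this as one set serving all outputs. But the output is selected for its alignment with the noise, so the noise can lie in the discarded set of its own output most of the time. Redberg, Koskela and Wang \cite{RKW23} discuss a similar dependence in the convex case. Theorem~\ref{thm:smooth} below contains the repaired bound.

\paragraph{The oracle.} If the oracle of \cite{NRVW20} accepts every dataset of $G$-Lipschitz losses, then \OPScale{} assumes nothing new. The function $\ip{\eta}{\phi(\cdot)}$ is Lipschitz with a constant $K$ that can be computed from $A$ and $\eta$. One unperturbed call on the $G$-Lipschitz losses $\frac{G}{G+K/n}\big(l_i-\frac1n\ip{\eta}{\phi(\cdot)}\big)$ then returns $\hat w$.

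If the oracle accepts only a restricted class of losses, the perturbation has to be expressed within that class. This can be done for the main example of \cite{NRVW20}. Let $\cW_\tau$ be the set of points of $\tau\Z^d$ in the unit ball. A point $w$ predicts the label $\mathbf 1\{\ip{w}{x}\ge1\}$ on $x\in\R^d$, and each labeled example contributes its $0/1$ loss.

\begin{corollary}\label{cor:half}
There is an $\eps$-differentially private $(\alpha,\beta)$-minimizer over $\cW_\tau$ with
\[
\alpha=O\Big(\frac{\min\{d\log(3/\tau),\ \tau^{-2}\log(2d+1)\}+\log(1/\beta)}{\eps n}\Big).
\]
It adds $O(\sqrt d\,\tau^{-2}\log|\cW_\tau|)$ synthetic examples with nonnegative weights, and minimizes the weighted number of mistakes once, to within additive error $1$.
\end{corollary}
\begin{proof}
Write $z=w/\tau\in\Z^d$. Each coordinate of $z$ takes at most $3/\tau$ values, and $\|z\|_1\le\|z\|^2\le\tau^{-2}$. Thus $\ln|\cW_\tau|\le\min\{d\ln(3/\tau),\tau^{-2}\ln(2d+1)\}$.

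Let $N=\lfloor2/\tau\rfloor+1$. Take $a_i=2\pi q_i/N$ (here $\pi$ is the number), with $q_i$ uniform in $\{0,\dots,N-1\}^d$. A nonzero difference $x=z-z'$ is nonzero modulo $N$, so $\E\cos\ip{a_i}{x}=0$. By Hoeffding's inequality and a union bound, some choice with $m=O(\log|\cW_\tau|)$ resolves all differences. Fix it and apply Theorem~\ref{thm:bounded} with $B=1$.

The perturbation is a sum of $m$ terms. The $i$th depends only on the integer $\ip{q_i}{z}\in[-R,R]$, where $R=\lceil N\sqrt d/\tau\rceil$. Up to a constant, it is a linear combination of the $2R$ steps $\mathbf 1\{\ip{q_i}{z}>t\}$ at half-integers $t$. On the example $x=q_i/(\tau t)$, the prediction of $w$ is this step if $t>0$ and its complement if $t<0$. The two labels for $x$ therefore give the step and its complement as losses. One of them realizes the required coefficient with a nonnegative weight, up to an additive constant.
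\end{proof}

For this problem \cite{NRVW20} state the bound $O(\sqrt{d\log(1/\delta)}/(\tau^2\eps n))$, and the repaired bound is $O(d/(\tau^2\eps n))$. Corollary~\ref{cor:half} improves on both.

\section{Objective perturbation for smooth functions}\label{sec:smooth}
From here on we use the exact $\pi$-oracle. The quadratic penalty supplied by $\pi$ is the right one when the losses are smooth, because the linear part of the noise can cancel their gradients.

\begin{definition}
A loss $l$ is $(G,H)$-smooth on $\cW$ if for each $w\in\cW$ there is a vector $g$ with $\|g\|\le G$ such that $|l(v)-l(w)-\ip{g}{v-w}|\le\frac H2\|v-w\|^2$ for all $v\in\cW$.
\end{definition}

This holds for the restriction to $\cW$ of any function on the ball whose gradient is bounded by $G$ and is $H$-Lipschitz. Neither the loss nor $\cW$ has to be convex.

\begin{theorem}\label{thm:smooth}
Let $\cW$ be compact, let the losses be $(G,H)$-smooth, and let $\eta\sim\Lap_{d+1}(b)$ with $b=2(GD+HD^2)/\eps$. Releasing $\cO_\pi(\DS,\eta)$ is $\eps$-differentially private, and it is an $(\alpha,\beta)$-minimizer with
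\[
\alpha=\frac{8(GD+HD^2)\,(d+1+\ln(1/\beta))}{\eps n}.
\]
\end{theorem}
\begin{proof}
The excess loss is at most $2\|\eta\|$, so utility follows from \eqref{eq:tail}.

For privacy, first let $\cW$ be finite, and fix neighbors and a point $w$. There is a vector $g$ with $\|g\|\le2G$ such that $h(v)-h(w)\ge\ip{g}{v-w}-H\|v-w\|^2$ for all $v$. Put $s=(Dg,0)+2HD^2\pi(w)$. Then $\|s\|\le\eps b$, and
\[
\ip{s}{\pi(w)-\pi(v)}=\ip{g}{w-v}+HD^2\|\pi(w)-\pi(v)\|^2\ge\ip{g}{w-v}+H\|w-v\|^2 .
\]
So Lemma~\ref{lem:shift} applies with $\gamma=0$.

Now let $\cW$ be compact. The function $\eta\mapsto\max_w\{\ip{\eta}{\pi(w)}-L(\DS,w)\}$ is convex, hence differentiable almost everywhere. Each maximizer $w$ gives a subgradient $\pi(w)$, and $\pi$ is injective, so the output $\hat w$ is almost surely unique. Let $\hat w_k$ minimize the same perturbed objective over a fixed finite $(1/k)$-net of $\cW$. The objective is uniformly continuous, so every limit point of $(\hat w_k)$ minimizes it over $\cW$. Thus $\hat w_k\to\hat w$ almost surely. The same holds for the corresponding points $\hat w_k',\hat w'$ on a neighboring dataset.

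For continuous $f\ge0$, the finite case gives $\E f(\hat w_k)\le e^\eps\E f(\hat w'_k)$. By bounded convergence, $\E f(\hat w)\le e^\eps\E f(\hat w')$. Since this holds for all such $f$, it holds for indicators of Borel sets.
\end{proof}

A $G$-Lipschitz loss on a $\tau$-separated set is $(0,2G/\tau)$-smooth. This special case is the repaired version of \OPDisc, with error $O(GD^2d/(\tau\eps n))$.

\section{Repeated objective perturbation for Lipschitz functions}\label{sec:calls}
We now ask how many calls to the $\pi$-oracle are needed to reach the rate $1/n$ without smoothness. In this section $\cW$ is any finite set, with no assumption on its separation.

Identify $w$ with the unit vector $u=\pi(w)$. A $G$-Lipschitz loss is $GD$-Lipschitz in $u$. We rescale the losses so that $2GD=1$, which makes the difference $h$ between neighboring objectives $1$-Lipschitz in $u$. On the sphere, $\|u-z\|^2$ is an affine function of $u$, so the oracle can minimize objectives with a quadratic penalty around any center $z$.

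Each round of Algorithm~\ref{alg:zoom} solves such a problem and releases a noisy copy of the answer, which becomes the next center. The noise radius $\rho_t$ is roughly squared in every round. For $n\ge4$ and $\delta>0$, put $\zeta=\min\{\beta,\delta\}$ and
\[
Q=4\big(d+1+\ln(3/\zeta)\big),\quad Q_t=2^tQ,\quad E=2^{20}(Q/\eps)^{3/2},\quad \rho_t=32^{-(2^t+t-1)},\quad \Lambda_t=\frac{2^{-t}E}{\rho_{t-1}^2}.
\]

\begin{algorithm}[H]
\caption{Repeated Objective Perturbation \OPZoom}\label{alg:zoom}
\KwIn{dataset $\DS$, exact $\pi$-oracle, parameters $\eps,\delta,\beta$}
$z_0\leftarrow0$ and $k\leftarrow\lceil\log_2\log_2n\rceil$\;
\For{$t=1$ \KwTo $k$}{
Draw $\lambda_t$ exponential with mean $\Lambda_t/Q_t$, and $\eta_t\sim\Lap_{d+1}(\Lambda_t\rho_{t-1}/Q_t)$\;
$u_t\leftarrow\arg\min_u\ L(\DS,u)+\frac{\Lambda_t+\lambda_t}2\|u-z_{t-1}\|^2-\ip{\eta_t}{u-z_{t-1}}$\;
$z_t\leftarrow u_t+g_t$, where $g_t\sim\mathcal N\big(0,(\rho_t^2/Q_t)I_{d+1}\big)$\;
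}
\KwOut{the $w$ with $\pi(w)$ nearest to $z_k$, found by one call on the empty dataset}
\end{algorithm}

\begin{theorem}\label{thm:zoom}
Algorithm~\ref{alg:zoom} is $(\eps,\delta)$-differentially private and makes $\lceil\log_2\log_2n\rceil+1$ calls. It is an $(\alpha,\beta)$-minimizer with
\[
\alpha=O\Big(\frac{GD}n\Big(\frac{d+\log(1/(\beta\delta))}\eps\Big)^{3/2}\Big).
\]
\end{theorem}
\begin{proof}
\emph{Utility.} Consider the three events $\lambda_t\le\Lambda_t$, $\|\eta_t\|\le\Lambda_t\rho_{t-1}$ and $\|g_t\|\le\rho_t$. By exponential Markov inequalities, each fails with probability at most $e^{d+1-Q_t/4}\le2^{-t}\zeta/3$. So with probability at least $1-\zeta$ they hold in all rounds. Assume that they do.

Write $L=L(\DS,\cdot)$ and let $u_0$ minimize $L$. Since $\rho_0=1$, we have $\|u_{t-1}-z_{t-1}\|\le\rho_{t-1}$ for every $t\ge1$. Put $R=\|u_t-z_{t-1}\|$. Comparing $u_t$ with $u_{t-1}$ in round $t$ gives
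\[
L(u_t)+\tfrac12\Lambda_tR^2-\Lambda_t\rho_{t-1}R\le L(u_{t-1})+2\Lambda_t\rho_{t-1}^2 .
\]
Using $\rho_{t-1}R\le R^2/4+\rho_{t-1}^2$ and then induction,
\begin{equation}\label{eq:potential}
L(u_t)+\tfrac14\Lambda_tR^2\le L(u_{t-1})+3\cdot2^{-t}E\le L(u_0)+3E .
\end{equation}
The output is within $2\rho_k\le2/n$ of $u_k$, and $L$ is $(n/2)$-Lipschitz. So the excess loss is at most $3E+1$. Undoing the rescaling gives the stated bound.

Call round $t$ \emph{local} if $u_t$ and $z_t$ are both within $R_t=2^{t+2}\rho_{t-1}$ of $z_{t-1}$. Inequality \eqref{eq:potential} gives $R^2\le12\cdot2^t\rho_{t-1}^2$, so $R\le3\cdot2^t\rho_{t-1}$ and $R+\rho_t\le R_t$. Hence all rounds are local with probability at least $1-\delta$.

\emph{Privacy.} Fix neighbors $\DS,\DS'$, a round $t$, a center $z=z_{t-1}$, and a point $y$ with $\|y-z\|\le R_t$. Let $u=u(\lambda,\eta)$ be the minimizer in round $t$ on $\DS$, and let $u'(\lambda,\eta)$ be the minimizer on $\DS'$. Both are unique outside a null set. Put
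\[
\eps_t=2^{-t-1}\eps,\qquad c=\frac{\eps_t\Lambda_t}{9\cdot4^tQ},\qquad
T(\lambda,\eta)=\big(\lambda+2c,\ \eta+c(u-z)+c(y-z)\big).
\]
Up to a constant, applying $T$ adds $\frac c2\|\cdot-u\|^2+\frac c2\|\cdot-y\|^2$ to the objective. We need three facts about $T$.

First, $T$ is injective. Subtracting the fixed vector $(c,c(y-z))$ from $T(\lambda,\eta)$ leaves only the penalty $\frac c2\|\cdot-u\|^2$. With that penalty, $u$ is the unique minimizer on $\DS$. So $T(\lambda,\eta)$ determines $u$, and hence $(\lambda,\eta)$. Since $T$ is a translation on each of finitely many pieces, it preserves Lebesgue measure.

Second, if $\|u-z\|\le R_t$, then $T$ lowers the logarithm of the density $\mu$ of $(\lambda_t,\eta_t)$ by at most
\[
\frac{2cQ_t}{\Lambda_t}+\frac{2cR_tQ_t}{\Lambda_t\rho_{t-1}}=\frac{(2+2^{t+3})\,cQ_t}{\Lambda_t}\le\eps_t .
\]

Third, let $v=u'(T(\lambda,\eta))$. Adding the optimality inequalities for $u$ and for $v$ gives
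\[
\tfrac c2\big(\|v-y\|^2-\|u-y\|^2\big)\le h(u)-h(v)-\tfrac c2\|v-u\|^2\le\|v-u\|-\tfrac c2\|v-u\|^2\le\tfrac1{2c}.
\]
Let $\nu_u$ be the density of $u+g_t$. It follows that $\ln(\nu_u(y)/\nu_v(y))\le Q_t/(2c^2\rho_t^2)$. Since $\rho_t/\rho_{t-1}^2=32^{t-3}$,
\[
c\rho_t=\frac{\eps E\,32^{t-3}}{18\cdot16^tQ}\ge2^t\sqrt{Q/\eps},
\]
and therefore $\nu_u(y)\le e^{\eps_t}\nu_v(y)$.

Combining the three facts and changing variables,
\[
\int_{\|u(\lambda,\eta)-z\|\le R_t}\mu(\lambda,\eta)\,\nu_{u(\lambda,\eta)}(y)\,d\lambda\,d\eta
\ \le\ e^{2\eps_t}\int\mu(\lambda,\eta)\,\nu_{u'(\lambda,\eta)}(y)\,d\lambda\,d\eta .
\]
The left side is the conditional density of $z_t$ at $y$ on $\DS$, restricted to the event that round $t$ is local. The integral on the right is the unrestricted conditional density on $\DS'$. Each round depends on the past only through its center, so we may multiply over rounds. As $\sum_t2\eps_t\le\eps$, every event $S$ satisfies
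\[
\Pr\nolimits_\DS[z_k\in S\text{ and all rounds are local}]\le e^\eps\Pr\nolimits_{\DS'}[z_k\in S].
\]
The output depends on the data only through $z_k$, which completes the proof.
\end{proof}

\subsection{A matching lower bound on the number of calls}
We consider algorithms that see the dataset only through calls $\cO_\pi(\DS,\eta)$, with $\eta$ chosen adaptively. Each call may also report the optimal value, and computation that does not involve the data is free. This class includes \OPDisc{} and \OPZoom.

\begin{theorem}\label{thm:calls}
Let $k\ge1$, and suppose that $M=\lfloor n^{2^{-11k}}\rfloor\ge3500k$. There are a finite subset $\cW$ of the unit circle and an exact $\pi$-oracle for which the following holds. Every $(1,0.1)$-differentially private $(\alpha,0.1)$-minimizer for $1$-Lipschitz losses that makes at most $k$ calls has $\alpha\ge(M-1)/n$.
\end{theorem}

Thus a constant number of calls loses a power of $n$. For large $n$, any $k\le\frac1{22}\log_2\log_2n$ gives $\alpha\ge2^{\sqrt{\log_2n}-1}/n$. On the same instances \OPScale{} has error $O(1/n)$ with one call.

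The proof places two families of narrow wells at each of $5k$ scales, one family slightly deeper than the other. A single record decides which family is deeper, so a private algorithm must sometimes land in a shallow well. A weak perturbation never reveals a shallow well, and a strong one looks at too small a region to find one. The useful strengths for different scales are disjoint.

\begin{proof}
Suppose that $n\alpha<M-1$. Parametrize the circle by $x\in\R/\Z$; in this proof $\pi$ denotes the number. A function that is $4$-Lipschitz in $x$ is $1$-Lipschitz on the circle. The last coordinate of the normalization vanishes on the circle, so a call adds $-\Lambda\cos(2\pi(x-z))$ to the loss, for some \emph{strength} $\Lambda\ge0$ and \emph{center} $z$. The oracle breaks ties by a fixed order.

\emph{The instance.} Let $J=5k$, $\tau_j=M^{-4^j}$ and $s_j=\tau_j/M$. Let $\cW$ consist of the multiples of $\tau_{J+1}$. The function $\chi(t)=(\max\{0,1-t^2\})^2$ is $2$-Lipschitz, has an $8$-Lipschitz derivative, and is at least $1-2t^2$. Put $\chi_j(x)=\chi(\dist(x,\tau_j\Z)/s_j)$. For $1\le j\le J$, draw $\theta_j,\theta'_j$ independently and uniformly from $\tau_{j+1}\Z\cap[0,\tau_j)$. Define
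\[
f_j(x)=-(M+s_j)\chi_j(x-\theta_j)-M\chi_j(x-\theta'_j),\qquad L=\sum_{j=1}^Jf_j .
\]
For $j\le J$, record $j$ is $-s_j\chi_j(x-\theta_j)$, which is $2$-Lipschitz. The rest of $L$ is $(4JM^2/\tau_J)$-Lipschitz, and we divide it equally among the other $n-J$ records. These are $4$-Lipschitz because $n\ge\tau_J^{-2}\ge2JM^2/\tau_J$. Exchanging $\theta_j$ and $\theta_j'$ changes only record $j$.

Let $V_j$ and $U_j$ be the sets of points within $s_j$ of $\theta_j+\tau_j\Z$ and of $\theta'_j+\tau_j\Z$ respectively. These are the deep and the shallow wells. For every fixed $z$,
\begin{equation}\label{eq:hit}
\Pr\big[\dist(z-\theta'_j,\tau_j\Z)\le2s_j\big]\le(4s_j+\tau_{j+1})/\tau_j\le5/M .
\end{equation}
So the event $\mathcal G$ that $U_j\cap V_j=\emptyset$ for all $j$ fails with probability at most $5J/M\le0.01$. Also, since $8M^4\tau_j^5\le1$,
\begin{equation}\label{eq:bottom}
\dist(x-\theta_j,\tau_j\Z)\le\tau_{j+1}\quad\Longrightarrow\quad(M+s_j)\chi_j(x-\theta_j)\ge M+s_j/2 .
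\end{equation}

\emph{The output is often in a shallow well.} The point $x=\sum_j\theta_j$ satisfies the premise of \eqref{eq:bottom} for every $j$, so $\min L\le-JM$. On $\mathcal G$, any point outside $U_j\cup V_j$ has $L\ge-(J-1)M-1$, and hence excess loss at least $M-1$. The output $\hat x$ therefore lies in $U_j\cup V_j$ with probability at least $0.89$. Exchanging $\theta_j$ and $\theta'_j$ preserves the distribution of the instance and exchanges $U_j$ with $V_j$. Privacy then gives $\Pr[\hat x\in V_j]\le e\Pr[\hat x\in U_j]+0.1$, so
\begin{equation}\label{eq:often}
\Pr[\hat x\in U_j]\ge0.79/(1+e)>0.21 .
\end{equation}

\emph{Finding a shallow well takes a call of the right strength.} Let
\[
I_j=\big(M^{-2}\tau_j^{-1},\ M^4\tau_j^{-2}\big).
\]
These intervals are disjoint, since $\tau_{j+1}=\tau_j^4$ and $\tau_j^{-2}\ge M^8$. Fix $j$, and let $\bar L=L+M\chi_j(\cdot-\theta'_j)$ be the loss with the shallow wells of scale $j$ removed. It agrees with $L$ outside $U_j$ and does not depend on $\theta'_j$. If a call has no minimizer in $U_j$ under either loss, then it receives the same answer under both. We show that this happens in two cases.

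Suppose first that $\Lambda\le M^{-2}\tau_j^{-1}$ and that $\mathcal G$ holds. Let $x\in U_j\cap\cW$. Choose $x_-\in(x-\tau_j,x]$, congruent to $x$ modulo $\tau_{j+1}$, that satisfies the premise of \eqref{eq:bottom}. Let $x_+=x_-+\tau_j$. We compare $x$ with $x_\pm$ under either loss.
\begin{itemize}
\item The terms $f_i$ with $i>j$ are equal at the three points, by periodicity.
\item The term of scale $j$ is at least $-M$ at $x$, and at most $-M-s_j/2$ at $x_\pm$.
\item Let $g$ be the perturbation plus $\sum_{i<j}f_i$. Its derivative is Lipschitz with constant at most $40\Lambda+\sum_{i<j}24M^3\tau_i^{-2}\le2/(M\tau_j)$. By the error bound for linear interpolation, $\min\{g(x_-),g(x_+)\}\le g(x)+\frac2{M\tau_j}\cdot\frac{\tau_j^2}8=g(x)+s_j/4$.
\end{itemize}
So one of $x_\pm$ is strictly better than $x$, and no minimizer lies in $U_j$.

Suppose next that $\Lambda\ge M^4\tau_j^{-2}=M^2/s_j^2$. Both losses take values in $[-M^2,0]$, and $8t^2\le1-\cos(2\pi t)\le20t^2$ for $|t|\le1/2$. Comparing a minimizer $x$ with the point of $\cW$ nearest to $z$ gives
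\[
8\,\dist(x,z)^2\le M^2/\Lambda+5\tau_{J+1}^2\le6s_j^2 .
\]
So no minimizer lies in $U_j$, unless $z$ is within $2s_j$ of $\theta'_j+\tau_j\Z$.

Now run the algorithm on $L$ and on $\bar L$ with the same coins. The run on $\bar L$ is independent of $\theta'_j$. By \eqref{eq:hit}, with probability at least $1-5(k+1)/M$, its output and all its centers are more than $2s_j$ from $\theta'_j+\tau_j\Z$. Suppose that this holds, that $\mathcal G$ holds, and that the run on $L$ uses no strength in $I_j$. By induction on the calls, the two runs coincide, and so $\hat x\notin U_j$. Since $5(k+1+J)/M\le0.01$, inequality \eqref{eq:often} shows that the run on $L$ uses a strength in $I_j$ with probability greater than $0.2$.

The intervals $I_j$ are disjoint, so the expected number of calls exceeds $0.2J=k$. This is a contradiction.
\end{proof}

\appendix
\section{Proofs deferred from Section~\ref{sec:discrete}}

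\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
Let $Y(x)=\frac1m\sum_i\cos\ip{a_i}{x}$. If $\|x\|\ge1$, then $\E Y(x)=e^{-2\|x\|^2}<1/4$. So it suffices to show $Y(x)-\E Y(x)\le1/4$. For a fixed $x$, Hoeffding's inequality bounds the failure probability by $e^{-m/32}$. A union bound gives (a).

For (b), let $Z=\sup_{\|x\|\le2}(Y(x)-\E Y(x))$, and let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. The contraction inequality \cite[Section 4.2]{LT91} says that $\E\sup_{t\in T}\sum_i\sigma_i\varphi(t_i)\le\E\sup_{t\in T}\sum_i\sigma_it_i$ for bounded $T\subset\R^m$ and $1$-Lipschitz $\varphi$. By symmetrization and then contraction with $\varphi=\cos$,
\[
\E Z\le2\,\E\sup_{\|x\|\le2}\frac1m\sum_i\sigma_i\ip{a_i}{x}=4\,\E\Big\|\frac1m\sum_i\sigma_ia_i\Big\|\le8\sqrt{d/m}\le\frac18 .
\]
Changing one row changes $Z$ by at most $2/m$. McDiarmid's inequality gives $\Pr[Z>1/4]\le e^{-m/128}\le\delta$.
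\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
Let $\cW$ be a maximal subset of $\{\pm D/\sqrt d\}^d$ whose points differ pairwise in at least $d/4$ coordinates. It is $D$-separated. A Hamming ball of radius $d/4$ contains at most an $e^{-d/8}$ fraction of the cube, so $|\cW|\ge e^{d/8}$.

Put $s=\lfloor d/8\rfloor$ and $q=\lfloor1/\eps\rfloor$. Draw $f_1,\dots,f_s:\cW\to\{0,GD\}$ independently and uniformly. The dataset contains $q$ copies of each, and its other entries are zero. The minimum loss is zero except with probability $(1-2^{-s})^{|\cW|}\le\exp(-(e/2)^{d/8})\le0.01$. The loss never exceeds $sqGD$, so accuracy gives
\[
\E L(\DS,\hat w)\le n\alpha+0.11\,sqGD .
\]

Now replace the $q$ copies of $f_i$ by zeros. The new output is independent of $f_i$, so $f_i$ is nonzero there with probability $1/2$. Applying the privacy guarantee $q$ times gives
\[
\tfrac12\le e^{q\eps}\big(\Pr[f_i(\hat w)\ne0]+q\delta\big)\le e\big(\Pr[f_i(\hat w)\ne0]+0.01\big).
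\]
Hence $\Pr[f_i(\hat w)\ne0]\ge0.17$ for every $i$, and $\E L(\DS,\hat w)\ge0.17\,sqGD$. Since $sq\ge d/(32\eps)$, we conclude that $n\alpha\ge0.06\,sqGD\ge GDd/(600\eps)$.
\end{proof}

\end{document}
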